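# Sharp Asymptotics for the Top Singular Value in Sum-Products of Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the normalized sum of $m$ independent products of $N$ real Gaussian $n\times n$ matrices. For $m,n,N\to\infty$, Huang and Hanin located $\log s_1(X)$ up to an error of order at least $\log n$, using a random energy model at inverse temperature $\beta=\sqrt{2(N-1)/(n\log m)}$. We determine $s_1(X)$ itself, up to a factor tending to one in probability, at all relative growth rates of $m,n,N$. In particular, suppose that $\beta\to\beta_0>0$ and $\log n/\log m\to r_0$. Then $s_1(X)$ tends to $2$ if $\beta_0<\sqrt2(1-\sqrt{r_0})_+$, and $\log s_1(X)$ has Gumbel fluctuations if $\beta_0$ exceeds this threshold. The proofs rest on a non-asymptotic variational formula for $s_1(X)$ whose relative error is uniform in $m$ and $N$.

## 1 Introduction

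Let $X_{ij}$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. We study the top singular value $s_1(X)$ of
$$X:=\frac1{\sqrt m}\sum_{i\le m}X_{iN}\cdots X_{i1}.$$
All limits are taken along sequences with $m,n,N\to\infty$, and we write
$$L:=\log m,\qquad \gamma:=\frac{N-1}{n},\qquad \beta:=\sqrt{2\gamma/L}.$$

Huang and Hanin [HH26] related this model to a random energy model (REM) at inverse temperature $\beta$. Their Theorem 2 gives $\log s_1(X)=O_{\mathbb P}(\log n+N/n^2)$ when $\beta\to0$. When $\beta$ is bounded below, $L=o(N^{1/3})$ and $N=o(n^3)$, it gives
$$\log s_1(X)=-\frac{(\beta-\sqrt2)_+^2}{4}\,L+O_{\mathbb P}\big(\log n+\beta L^{3/4}\big).\tag{1}$$
These estimates leave $s_1(X)$ undetermined by at least a power of $n$. We remove both the growth conditions and the diverging errors.

To state the results, let $V$ be a product of $N-1$ independent copies of $\chi_n^2/n$, and put
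$$\Psi(q):=\log\mathbb EV^q=(N-1)\log\frac{(2/n)^q\,\Gamma(n/2+q)}{\Gamma(n/2)}.$$
Let $k>0$ be the unique solution of $k\Psi'(k)-\Psi(k)=L$. It satisfies $k\sim\sqrt2/\beta$ whenever $L=o(nN)$. Define
$$y:=e^{\Psi'(k)}(4\pi L)^{-1/(2k)},\qquad b^2:=\frac n{2m}\,e^{\Psi'(k)}\Big(2\sqrt L\;\Gamma\big(k+\tfrac12\big)\Big)^{-1/k}.$$
The number $y$ is the scale of the largest of $m$ copies of $V$, and $b$ is the scale of the strongest rank-one component of $X$. That component interacts with the rest of $X$ through the function
$$\rho(x,\sigma):=\min_{x'\ge x}\Big(x'+\frac{\sigma^2}{x'}\Big)=\begin{cases}2\sigma&\text{if }x\le\sigma,\\ x+\sigma^2/x&\text{if }x>\sigma.\end{cases}$$
When $\beta\to\beta_0\in[0,\infty]$, the relevant value of $\sigma$ is given by
$$\sigma^2:=\begin{cases}1&\text{if }\beta_0<\sqrt2,\\ \mathbb E[V\mathbf 1\{V\le y\}]&\text{if }\beta_0=\sqrt2,\\ 0&\text{if }\beta_0>\sqrt2.\end{cases}$$
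We call a sequence of random variables $\mathcal G$ *asymptotically Gumbel* if $\mathbb P(\mathcal G\le r)\to\exp(-e^{-r})$ for all $r\in\mathbb R$.

**Theorem 1 (Deep products).** *Suppose that $\gamma L\to\infty$ and $\beta\to\beta_0\in[0,\infty]$.*

*(i) If $\beta_0=0$, then $s_1(X)=(1+o_{\mathbb P}(1))\,\rho(b,1)$.*

*(ii) If $\beta_0>0$, then there is an asymptotically Gumbel $\mathcal G$ such that*
$$s_1(X)=(1+o_{\mathbb P}(1))\;\rho\big(b\,e^{\mathcal G/(2k)},\,\sigma\big).$$

The hypothesis $\gamma L\to\infty$ is automatic in (ii). The next theorem treats bounded $\gamma L$. For $a>0$, let $w>0$ solve $w(w\coth w-1)=a$ and put $t_a:=2w/(e^{2w}-1)$. Put $t_0:=1$.

**Theorem 2 (Shallow products).** *Suppose that $\gamma L\to a\in[0,\infty)$, and let $\tau:=(N-1)/m$. Then*
$$s_1(X)=(1+o_{\mathbb P}(1))\min_{0<t\le t_a}\Big(\sqrt{\tau/t}+\sqrt{t/\tau}\Big)e^{t/2}.\tag{2}$$

Every sequence with $m,n,N\to\infty$ has a subsequence to which one of the two theorems applies. They lead to the following phase boundary.

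**Corollary 3 (Phase transition).** *Suppose that $\beta\to\beta_0\in(0,\infty]$ and $\log n/L\to r_0\in[0,\infty]$. Let $\beta_c:=\sqrt2\,(1-\sqrt{r_0})_+$.*

*(i) If $\beta_0<\beta_c$, then $s_1(X)\to2$ in probability.*

*(ii) If $\beta_0>\beta_c$, then $2k\log(s_1(X)/b)$ is asymptotically Gumbel. If in addition $NL=o(n^3)$, then for an asymptotically Gumbel $\mathcal G$,*
$$\log s_1(X)=-\frac{(\beta-\sqrt2)^2}{4}L+\frac12\log\frac n2+\frac{\beta}{2\sqrt2}\Big[\mathcal G-\log\Big(2\sqrt L\;\Gamma\Big(\frac12+\frac{\sqrt2}\beta\Big)\Big)\Big].\tag{3}$$

The condition $NL=o(n^3)$ serves only to replace $\Psi$ by a quadratic in the centering. We can also compare $s_1(X)$ with the action of $X$ on a single vector.

**Corollary 4 (A fixed direction).** *Let $\theta$ be a deterministic unit vector and let $\beta\to\beta_0\in[0,\infty]$. If $\beta_0\le\sqrt2$, then $\|X\theta\|=(1+o_{\mathbb P}(1))\sigma$. If $\beta_0>\sqrt2$, then $\log s_1(X)-\log\|X\theta\|=\frac12\log n+O_{\mathbb P}(1)$.*

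These results describe the following regimes.

**High temperature, $0<\beta_0<\beta_c$.** Here $\|X\theta\|\to1$ and $s_1(X)\to2$, as for a single Gaussian matrix.

**Intermediate temperature, $\beta_c<\beta_0<\sqrt2$.** We still have $\|X\theta\|\to1$, but $s_1(X)$ diverges and is determined by one summand. This phase is present whenever $r_0>0$. It lies entirely within the error term of (1).

**Low temperature, $\beta_0>\sqrt2$.** The REM is frozen, but the formula for $s_1(X)$ is the same as in the intermediate phase. Corollary 4 shows that the $\log n$ in (1) reflects a real difference between $s_1(X)$ and $\|X\theta\|$.

**Shallow products, $\gamma L\to a$.** The minimum in (2) is attained at the smaller of $t_a$ and the positive root of $t^2+(\tau+1)t=\tau$. It tends to $2$ if $m\gg N$. If $m\ll N$ and $a=0$, it is asymptotic to $\sqrt{eN/m}$.

*Remark.* The bounds in [HH26] come with explicit probabilities, whereas Theorems 1 and 2 are limit theorems without rates. Our non-asymptotic result is Theorem 5 below.

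**Related works.** The closest work is [HH26], which is the only earlier study of $s_1(X)$ in the triple limit that we know of. The link with the REM and the idea of conditioning on all but an outer factor come from there.

- For $m=1$, the edge in the double limit was studied for complex matrices by Liu, Wang and Wang [LWW23]. For real matrices, Hanin and Paouris [HP21] gave non-asymptotic estimates, and Liu and Zou [LZ26] proved Tracy–Widom fluctuations when $N=o(n)$. Our problem depends on events of probability about $1/m$ for one product, which limit laws do not describe.
- For fixed $m$ and $N$, the limit of $s_1(X)$ follows from strong convergence [HT05, Sch05]. The factor $\sqrt{eN}$ appears in the strong Haagerup inequality of Kemp and Speicher [KS07].
- The function $\rho$ is the outlier map of the Baik–Ben Arous–Péché transition [BBP05, BN12]. The universality principle of [BvH24] compares an independent sum with a Gaussian matrix when every summand is small. At our transition the largest summand is comparable to the sum.

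**Proof techniques.** We first condition on all factors except the two outer ones in each product. Gaussian comparison and a moment bound then identify $s_1(X)$ with an explicit functional of the remaining singular values. For deep products, we show that an unusually large product is essentially of rank one, and we recover the tail of its norm from that of $V$ by deconvolution. For shallow products, we combine concentration of the characteristic polynomial with a tilting argument.

**Organization.** Section 2 proves the variational formula. Section 3 states two propositions that evaluate it and collects facts about one product. Sections 4 and 5 prove these propositions, and Section 6 deduces the main results.

## 2 Reduction to a variational formula

Let $Y_i:=X_{i,N-1}\cdots X_{i2}$, with $Y_i=I$ if $N=2$. Let $d_1,\dots,d_{mn}$ list the singular values of $Y_1/\sqrt m,\dots,Y_m/\sqrt m$. Set
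$$M:=\max_\ell d_\ell,\qquad \alpha_j:=\frac1n\sum_\ell d_\ell^{2j},\qquad\kappa:=\sqrt{\alpha_1},\qquad F:=\min_{x>M}\Big\{x+\frac1n\sum_\ell\frac{x\,d_\ell^2}{x^2-d_\ell^2}\Big\}.$$

**Theorem 5.** *There are universal constants $c,C>0$ such that for all $m\ge1$, $n,N\ge2$ and $t\in[0,1]$,*
$$\mathbb P\Big(\Big|\frac{s_1(X)}F-1\Big|>C\sqrt{\frac{\log n}n}+t\ \Big|\ Y_1,\dots,Y_m\Big)\le2e^{-cnt^2}.$$

The functional $F$ is a scalar formula of Lehner type [Leh99]. Two-sided comparisons with free operators are proved in great generality in [BCSvH24]. Their errors involve the logarithm of the ambient dimension, which here is $mn$. We follow that paper's strategy of showing that the free law has polynomial mass near its edge, but we obtain the mass by a direct calculation independent of $m$. Han [Han22] used Gaussian comparison to obtain a sharp dimension-free estimate for sample covariance matrices.

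We begin with an elementary estimate.

**Lemma 6.** $\ \rho(M,\kappa)\le F\le\rho(M,\kappa)+2\sqrt{\alpha_2}/\max(M,\kappa)$.

*Proof.* The function minimized in $F$ equals
$$x+\frac{\kappa^2}x+\frac1n\sum_\ell\frac{d_\ell^4}{x(x^2-d_\ell^2)}.$$
Dropping the last sum gives the lower bound. At $x=x_1+\delta$ with $x_1=\max(M,\kappa)$, the function is at most $\rho(M,\kappa)+\delta+\alpha_2/(x_1^2\delta)$. Take $\delta=\sqrt{\alpha_2}/x_1$. ∎

For the rest of this section we condition on the $Y_i$. By orthogonal invariance, their singular vectors can be absorbed into $X_{iN}$ and $X_{i1}$. Hence
$$X\overset d=G^\top DH=\sum_\ell d_\ell\,g_\ell h_\ell^\top.$$
Here $D=\operatorname{diag}(d_\ell)$, and $G,H$ are independent $mn\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries and rows $g_\ell,h_\ell$. Put $s:=\|G^\top DH\|$. By homogeneity we may assume $F=1$. Lemma 6 then gives $M\le1$ and $\kappa\le\frac12$.

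**Lemma 7.** *We have $\mathbb Es\le1$, and $\mathbb Ee^{q(s-\mathbb Es)}\le e^{Cq^2/n}$ for $|q|\le n/\pi$.*

*Proof.* The Sudakov–Fernique inequality [Ver18, Theorem 7.2.11] says that, of two centered Gaussian processes, one with larger $L^2$ increments has a larger expected supremum. We use it as in the proof of Chevet's inequality.

Let $g\in\mathbb R^{mn}$ and $g'\in\mathbb R^n$ be independent with i.i.d. $\mathcal N(0,1/n)$ entries. For $t$ in a compact set $\mathcal C$ and unit vectors $x$, compare $\langle t,Gx\rangle$ with $\langle g,t\rangle+\|t\|\langle g',x\rangle$. The squared increment of the second process exceeds that of the first by
$$\tfrac1n\big[(\|t\|-\|t'\|)^2+2(\|t\|\|t'\|-\langle t,t'\rangle)(1-\langle x,x'\rangle)\big]\ge0.$$
Therefore
$$\mathbb E\sup_{t\in\mathcal C}\|G^\top t\|\le\mathbb E\sup_{t\in\mathcal C}\ \sup_{\|u\|\le\|g'\|}\langle g+u,t\rangle.\tag{4}$$
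Apply (4) first to $G$, conditionally on $H$, and then to $H$, conditionally on $(g,g')$. With $(h,h')$ an independent copy of $(g,g')$, this gives
$$\mathbb Es\le\mathbb E\sup_{\|u\|\le\|g'\|,\ \|v\|\le\|h'\|}\langle g+u,D(h+v)\rangle.$$
For $x>M$, add the nonnegative term $\frac x2(\|g'\|^2-\|u\|^2+\|h'\|^2-\|v\|^2)$ and drop the constraints. The supremum now splits over coordinates, and for scalars
$$\sup_{u,v}\Big[d(g+u)(h+v)-\frac x2(u^2+v^2)\Big]=dgh+\frac{d^2\big(x(g^2+h^2)+2dgh\big)}{2(x^2-d^2)}.$$
Taking expectations and minimizing over $x$ yields $\mathbb Es\le F=1$.

For the second claim we use the Maurey–Pisier inequality [Pis86, Theorem 2.2]. For an integrable, locally Lipschitz function $f$ of a standard Gaussian vector, it gives $\mathbb Ee^{q(f-\mathbb Ef)}\le\mathbb E\exp(\pi^2q^2\|\nabla f\|^2/8)$. In standard Gaussian coordinates, $\|\nabla s\|^2\le(\|DG\|^2+\|DH\|^2)/n$.

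By (4), $\mathbb E\|DG\|\le M+\kappa\le\frac32$. Gaussian concentration then gives $\mathbb P(\|DG\|>\frac32+t)\le e^{-nt^2/2}$. Thus, for $0\le\eta\le n/8$,
$$\mathbb Ee^{\eta\|DG\|^2}\le e^{9\eta/2}(1-4\eta/n)^{-1}\le e^{C\eta}.$$
Take $\eta=\pi^2q^2/(8n)$ and use the independence of $G$ and $H$. ∎

For the lower bound on $\mathbb Es$, let $\nu$ be the compound free Poisson law with jump measure $\frac1{2n}\sum_\ell(\delta_{d_\ell}+\delta_{-d_\ell})$. We use the following standard facts [NS06, Lectures 11–13]. The law $\nu$ is a compactly supported symmetric probability measure, with moments
$$\mu_{2p}=\sum_\pi\prod_{B\in\pi}\alpha_{|B|/2},\tag{5}$$
where $\pi$ runs over noncrossing partitions of $\{1,\dots,2p\}$ with blocks of even size. Its Cauchy transform $\mathfrak g$ satisfies $\mathfrak g(K(z))=z$ for small $z$, where
$$K(z):=\phi(z)/z,\qquad\phi(z):=1+\sum_{j\ge1}\alpha_jz^{2j}.$$
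Note that $\min_{0<z<1/M}K(z)=F=1$.

**Lemma 8.** *For every integer $p\ge1$, we have $\mathbb Es^{2p}\ge\mu_{2p}\ge cn^{-8}(1-1/n)^{2p}$.*

*Proof.* Write $v^j_\ell=h_\ell$ for odd $j$ and $v^j_\ell=g_\ell$ for even $j$. With indices taken modulo $2p$,
$$\operatorname{tr}(XX^\top)^p=\sum_{\ell_1,\dots,\ell_{2p}}\ \sum_{a_1,\dots,a_{2p}\le n}\ \prod_{j=1}^{2p}d_{\ell_j}\,v^j_{\ell_j}(a_j)\,v^j_{\ell_{j+1}}(a_j).$$
Every Wick pairing contributes a nonnegative amount to the expectation.

View a partition $\pi$ from (5) as the permutation that cycles through each block in increasing order. The points cyclically between $j$ and $\pi(j)$ form a union of blocks, so $j$ and $\pi(j)-1$ have the same parity. We may therefore pair $v^j_{\ell_j}(a_j)$ with $v^{\pi(j)-1}_{\ell_{\pi(j)}}(a_{\pi(j)-1})$ for every $j$.

This pairing forces $\ell$ to be constant on blocks and $a$ to be constant on the cycles of $j\mapsto\pi(j)-1$. Those cycles form a Kreweras complement of $\pi$, so there are $2p+1-|\pi|$ of them. The contribution is thus $n\prod_B\alpha_{|B|/2}$. Distinct partitions give distinct pairings, and so $\mathbb Es^{2p}\ge\frac1n\mathbb E\operatorname{tr}(XX^\top)^p\ge\mu_{2p}$.

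Next, let $z_*$ minimize $K$. Then $z_*=\phi(z_*)=z_*\phi'(z_*)\ge2(\phi(z_*)-1)$, so $z_*\in[1,2]$. Lagrange inversion gives $\mu_r=\frac1{r+1}[z^r]\phi^{r+1}\le z_*K(z_*)^{r+1}\le2$. Hence $\nu$ is supported in $[-1,1]$. We have
$$K'(z)=-\frac1{z^2}+\frac1{2n}\sum_{\ell,\pm}\frac{d_\ell^2}{(1\mp zd_\ell)^2},\qquad K''(z)=\frac2{z^3}+\frac1n\sum_{\ell,\pm}\frac{\pm d_\ell^3}{(1\mp zd_\ell)^3}.$$
In particular $K$ is strictly convex and $K>1$ on $(0,z_*)$. By analyticity, $\mathfrak g(K(z))=z$ on this whole interval.

For $z\le z_*$, the inequality $K'(z)\le0$ gives $\sum_\ell d_\ell^2/(1-zd_\ell)^2\le2n/z^2$. It follows that $\sum_\ell d_\ell^3/(1-zd_\ell)^3\le(2n)^{3/2}/z^3$. Consequently
$$\tfrac14\le K''\le40\sqrt n\quad\text{on }[\tfrac12,z_*].$$
Take $\delta=1/(80n^{5/2})$ and $x=K(z_*-\delta)$. Then $x-1\ge\delta^2/8$, and
$$2n^2\le\frac1{|K'(z_*-\delta)|}=\int\frac{\nu(dt)}{(x-t)^2}\le n^2+64\,\delta^{-4}\,\nu\big([1-\tfrac1n,1]\big).$$
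So $\nu([1-\frac1n,1])\ge cn^{-8}$, which proves the second inequality. ∎

*Proof of Theorem 5.* Since $s\le e^{s-1}$, Lemmas 7 and 8 give, for $2p\le n/\pi$,
$$cn^{-8}(1-1/n)^{2p}\le\exp\big(2p(\mathbb Es-1)+Cp^2/n\big).$$
For large $n$, take $p=\lceil\sqrt{n\log n}\rceil$ to obtain $0\le1-\mathbb Es\le C\sqrt{\log n/n}$. For bounded $n$ this holds after enlarging $C$. Finally, Lemma 7 and Chernoff's bound give $\mathbb P(|s-\mathbb Es|>t)\le2e^{-cnt^2}$ for $t\le1$. ∎

## 3 Asymptotics of the variational formula

Put $W_i:=Y_i^\top Y_i/n$. Then
$$M^2=\frac nm\max_i\|W_i\|,\qquad\kappa^2=\frac1m\sum_i\operatorname{tr}W_i,\qquad\alpha_2=\frac n{m^2}\sum_i\operatorname{tr}W_i^2\le M^2\kappa^2.$$
For a fixed unit vector $\theta$, let $V_i:=\|Y_iX_{i1}\theta\|^2$ and $\bar V:=\frac1m\sum_iV_i$. The $V_i$ are independent copies of $V$, and $\bar V$ is the REM partition function of [HH26].

**Proposition 9.** *Suppose that $\gamma L\to\infty$ and $\beta\to\beta_0$.*

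*(i) If $\beta_0=0$, then $F=(1+o_{\mathbb P}(1))\rho(b,1)$.*

*(ii) If $\beta_0>0$, then $2k\log(M/b)$ is asymptotically Gumbel and $F=(1+o_{\mathbb P}(1))\rho(M,\sigma)$.*

*(iii) If $0<\beta_0\le\sqrt2$, then $\bar V=(1+o_{\mathbb P}(1))\sigma^2$. If $\beta_0>\sqrt2$, then $\kappa^2=O_{\mathbb P}(M^2/n)$.*

**Proposition 10.** *If $\gamma L\to a\in[0,\infty)$, then (2) holds with $F$ in place of $s_1(X)$.*

Both proofs use the following facts about one product. Let $W$ be a copy of $W_1$, with eigenvalues $w_1\ge\dots\ge w_n$, and let $\xi$ be an independent standard Gaussian vector. We realize $V$ as
$$V=\xi^\top W\xi=\sum_jw_j\xi_j^2.$$
Here the $\xi_j$ are the coordinates of $\xi$ in an eigenbasis of $W$. They are i.i.d. standard Gaussians independent of $W$.

Applying Gram–Schmidt one factor at a time, as in [HP21], gives the law of each principal minor of size $j$:
$$\det W_{JJ}\overset d=n^{-j}\prod_{l=1}^{N-2}\prod_{i=0}^{j-1}\frac{\chi^2_{n-i}}n,\quad\text{with all factors independent}.\tag{6}$$
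We also have $\Psi(0)=\Psi(1)=0$ and $\Psi''(q)=(N-1)\sum_{j\ge0}(n/2+q+j)^{-2}$. So $q\Psi'(q)-\Psi(q)=\int_0^qr\Psi''(r)\,dr$ increases from $0$ to $\infty$, and $k$ is well defined. Moreover,
$$\Psi''(q)=2\gamma\Big(1+O\Big(\frac{1+q}n\Big)\Big)\ \text{ for }0\le q\le n,\qquad\Psi'(0)=-\gamma\big(1+O(1/n)\big).\tag{7}$$

**Lemma 11.**

*(a) $\mathbb E\operatorname{tr}W=1$, $\ \mathbb E(\operatorname{tr}W)^2\le\mathbb EV^2\le e^{2\gamma}$, and $\mathbb E\operatorname{tr}W^2\le\gamma e^{2\gamma}$.*

*(b) For any event $A$ determined by $W$, $\ \mathbb P(\operatorname{tr}W>x,\,A)\le12\,\mathbb P(V>x/2,\,A)$.*

*(c) For $x\ge e^2$, $\ \mathbb P(w_1>\gamma x)\le(e^2/x)^{1/\gamma}$.*

*(d) There is a positive semidefinite matrix $W'$, independent of $V$, whose eigenvalues satisfy $w_{j+1}\le w_j'$. It obeys (c) and the bound $\mathbb P(\operatorname{tr}W'>x)\le12\,\mathbb P(V>x/2)$.*

*Proof.* For integers $q\ge1$, $\mathbb EV^q=\prod_{j<q}(1+2j/n)^{N-1}\le e^{\gamma q(q-1)}$. Also $\mathbb E[V\mid W]=\operatorname{tr}W$ and $\mathbb E[V^2\mid W]=(\operatorname{tr}W)^2+2\operatorname{tr}W^2$. In particular $2\,\mathbb E\operatorname{tr}W^2\le e^{2\gamma}-1$, and (a) follows. Part (b) is the Paley–Zygmund inequality applied conditionally on $W$.

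For (c), take $q=\lceil1/\gamma\rceil$. Since $V\ge w_1\xi_1^2$ and $\mathbb E\xi_1^{2q}\ge(q/e)^q$, we get $\mathbb Ew_1^q\le(e^2\gamma)^q$. Apply Markov's inequality.

For (d), write $W=Y^\top Y/n$ with $Y=A_{N-2}\cdots A_1$. Let $O_l$ be an orthogonal matrix whose first column is the direction of $A_l\cdots A_1\xi$, chosen as a function of that direction. Conditioning successively on the earlier factors shows that
$$O_l^\top A_lO_{l-1}=\begin{pmatrix}r_l&*\\0&A_l'\end{pmatrix},$$
where $\xi$, the $r_l$ and the $A_l'$ are all independent, and $A'_l$ has i.i.d. $\mathcal N(0,1/n)$ entries.

Put $Y'=A'_{N-2}\cdots A'_1$ and $W'=Y'^\top Y'/n$. Then $V=n^{-1}\|\xi\|^2\prod_lr_l^2$ is independent of $W'$. The matrix $O_0^\top WO_0$ is a rank-one perturbation of $0\oplus W'$, which gives the interlacing. Finally, the Gaussian quadratic form of $W'$ is a product of $N-1$ independent copies of $\chi^2_{n-1}/n$. It is stochastically smaller than $V$, so the proofs of (b) and (c) apply. ∎

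### 3.1 Related literature on the tail estimates

Precise limit theorems for the REM and for sums of random exponentials are in [BKL02, BBM05]. Our treatment of the scalar variable $V$ is of the same kind and uses the tilting method of Bahadur and Rao [BR60]. Recovering the tail of $w_1$ from that of $w_1\xi_1^2$ is an inverse problem of the type studied in [JMRS09], here for a triangular array.

Section 5 adapts Guionnet and Husson's method of tilting by a rank-one spherical integral [GH20]. The counterpart of Lemma 16 in that setting is due to Guionnet and Maïda [GM05]. In our setting the speed is $1/\gamma$ rather than $n$.

## 4 Proof of Proposition 9: Deep products

By passing to subsequences, we may assume that either $L\ge cnN$ for some $c>0$ or $L=o(nN)$.

In the first case $\beta\to0$. Lemma 11(a) gives $\mathbb EM^4\le n^2\gamma e^{2\gamma}/m\to0$ and $\operatorname{Var}(\kappa^2)\le e^{2\gamma}/m\to0$. So $F\to2$ in probability, by Lemma 6. Convexity gives $\Psi(2)\ge2\Psi'(k)-L$, whence $b^2\le ne^\gamma m^{-1/2}\to0$. This proves (i) in that case.

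From now on $L=o(nN)$. Put $u:=k\gamma$. By (7),
$$k=o(n),\qquad ku\sim L,\qquad u\sim\sqrt{\gamma L}\to\infty,\qquad\log y=\Psi'(0)+(2+o(1))u.\tag{8}$$
In particular $k\to k_0:=\sqrt2/\beta_0\in[0,\infty]$. Define
$$x_0:=y\,\big(\mathbb E|\xi_1|^{2k}\big)^{-1/k}.$$
Since $\mathbb E|\xi_1|^{2k}=2^k\Gamma(k+\frac12)/\sqrt\pi$, we have $b^2=nx_0/m$.

### 4.1 The largest product

**Lemma 12.** *Eventually, $m\,\mathbb P(V>ye^s)\le2e^{-ks}$ for all $s\in\mathbb R$. If $s=O(1+1/k)$, then $m\,\mathbb P(V>ye^s)=e^{-ks+o(1+k)}$.*

*Proof.* Let $\mathbb Q_q$ be the measure with density $V^qe^{-\Psi(q)}$. Under $\mathbb Q_q$, the variable $S:=\log V$ has mean $\Psi'(q)$ and variance $\Psi''(q)$. By the Weierstrass product for $\Gamma$, its standardized characteristic function is
$$\prod_j\frac{e^{\mathrm ic_jt}}{1+\mathrm ic_jt}.$$
Here the $c_j$ are the numbers $(n/2+q+l)^{-1}\Psi''(q)^{-1/2}$ for $l\ge0$, each repeated $N-1$ times. Thus $\sum c_j^2=1$ and $\max c_j^2\le1/(N-1)$.

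The product therefore tends to $e^{-t^2/2}$, and for $N\ge3$ its modulus is at most $(1+t^2/2)^{-1}$. By Fourier inversion, the density $f_q$ of $S-\Psi'(q)$ under $\mathbb Q_q$ satisfies
$$\sqrt{2\pi\Psi''(q)}\,f_q(r)=e^{-r^2/(2\Psi''(q))}+o(1),$$
uniformly in $r\in\mathbb R$ and $q\ge0$. Undoing the tilt gives
$$\mathbb P(S>\Psi'(q)+s')=e^{\Psi(q)-q\Psi'(q)-qs'}\int_0^\infty e^{-qr}f_q(s'+r)\,dr.\tag{9}$$
For $q=k$ the integral is at most $(1+o(1))/\sqrt{4\pi L}$, because $k^2\Psi''(k)\sim2L$. This proves the first claim.

For the second, put $s_1=s-\log(4\pi L)/(2k)$. By (8), $s_1=o(u)$. So there is a $q$ with $\Psi'(q)=\Psi'(k)+s_1$, and $q-k=O(|s_1|/\gamma)=o(k)$. Then
$$q\Psi'(q)-\Psi(q)=L+ks_1+O(s_1^2/\gamma),\qquad \frac{s_1^2}\gamma=O\Big(\frac ku+\frac{\log^2L}L\Big)=o(1+k).$$
Apply (9) with this $q$ and $s'=0$. Since $q^2\Psi''(q)\sim2L\to\infty$, the integral is asymptotic to $1/\sqrt{4\pi L}$. ∎

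The next lemma shows that the top eigenvalue alone accounts for this tail. Define
$$U:=w_1\xi_1^2,\qquad A:=\Big\{\sum_{j\ge2}w_j\le ye^{-u},\ \ w_2\le\gamma ye^{-u}\Big\}.$$

**Lemma 13.** *We have $\mathbb P(V>x,\,A^c)=o(1)\,\mathbb P(V>x)$, uniformly in $x$. Moreover, Lemma 12 holds with $U$ in place of $V$.*

*Proof.* The event $A':=\{\operatorname{tr}W'\le ye^{-u},\ w_1'\le\gamma ye^{-u}\}$ is contained in $A$ and is independent of $V$. For the first claim it suffices to show that $\mathbb P(A')\to1$. By Lemma 11(d), (8) and Chebyshev's inequality,
$$\mathbb P(\operatorname{tr}W'>ye^{-u})\le12\,\mathbb P(S-\mathbb ES>u/2)=O(\gamma/u^2)=O(1/L).$$
If $\gamma\ge1$, the second condition in $A'$ follows from the first. If $\gamma<1$, then $ye^{-u}\to\infty$ by (8), and we apply Lemma 11(c) to $W'$.

The upper bounds for $U$ follow from $U\le V$. For the lower bound, put $\bar w=\gamma ye^{-u}$. On $A$,
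$$\mathbb E\big[e^{(V-U)/(4\bar w)}\mid W\big]=\prod_{j\ge2}\Big(1-\frac{w_j}{2\bar w}\Big)^{-1/2}\le e^{1/(2\gamma)}.$$
Markov's inequality and the first claim give
$$\mathbb P(U>ye^s)\ge(1-o(1))\,\mathbb P\big(V>ye^s+ye^{-u/2}\big)-\exp\Big(-\frac{e^{u/2}-2}{4\gamma}\Big).$$
If $s=O(1+1/k)$, then $s=o(u)$ and $\log(e^s+e^{-u/2})=s+o(1)$. The first term is therefore $m^{-1}e^{-ks+o(1+k)}$. The second is negligible in comparison, because $L+k=O(u^2/\gamma)$. ∎

**Lemma 14.** *If $k_0<\infty$, then $2k\log(M/b)$ is asymptotically Gumbel. If $k_0=\infty$, then $M/b\to1$ in probability.*

*Proof.* Suppose first that $k_0<\infty$, and put $B(r):=m\,\mathbb P(w_1>ye^{r/k})$. Since $\xi_1$ is independent of $w_1$, Lemma 13 gives
$$B(r)\le Ce^{-r},\qquad\mathbb EB(r-k\log\xi_1^2)\to e^{-r}\qquad(r\in\mathbb R).$$
By Helly's theorem, every subsequence has a further subsequence along which $B$ converges to a monotone function $B_\infty$ at its continuity points.

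If $k_0=0$, dominated convergence gives $B_\infty(r)=e^{-r}$. If $k_0>0$, it shows that the bounded function $f(r)=e^rB_\infty(r)$ satisfies
$$\mathbb E\big[|\xi_1|^{2k_0}f(r-k_0\log\xi_1^2)\big]=1\qquad(r\in\mathbb R).$$
The left side is the convolution of $f$ with an integrable kernel. The Fourier transform of that kernel is $2^z\Gamma(z+\frac12)/\sqrt\pi$ at $z=k_0(1+\mathrm it)$, which never vanishes. By Wiener's Tauberian theorem [Rud91, Chapter 9], convolution with such a kernel is injective on $L^\infty$. Hence $f=1/\mathbb E|\xi_1|^{2k_0}$ almost everywhere.

In both cases, monotonicity now gives $m\,\mathbb P(w_1>x_0e^{r/k})\to e^{-r}$ for every $r$. The Gumbel limit follows from the independence of the $W_i$.

Now suppose $k\to\infty$. Put $\zeta:=\xi_1^2/(2k)$ and $\tilde B(t):=m\,\mathbb P(w_1>tx_0)$. Stirling's formula gives $2kx_0\sim ey$. So by Lemma 13, for fixed $t>0$,
$$\mathbb E\tilde B(t/\zeta)=m\,\mathbb P(U>2ktx_0)=(et)^{-k}e^{o(k)},\tag{10}$$
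and the upper bound in (10) is uniform in $t>0$. Since $\mathbb P(\zeta>c)=e^{-ck+o(k)}$ for fixed $c>0$, we get $\tilde B(t)\le t^{-k}e^{o(k)}$ uniformly in $t$. In particular $\tilde B(t)\to0$ for $t>1$.

Fix $t<1$ and $0<\delta<\min(1,\log(1/t))$. We have $\mathbb E\zeta^k=e^{-k+o(k)}$. Under the weight $\zeta^k$, the variable $k\zeta$ has a Gamma law of shape $k+\frac12$. Hence, for some $c_\delta>0$,
$$\mathbb E\big[\tilde B(t/\zeta);\,|\zeta-1|>\delta\big]\le(et)^{-k}e^{-c_\delta k+o(k)}.$$
This is negligible in (10). The rest of the expectation is at most $\tilde B(t/(1+\delta))\,e^{-(1-\delta)k+o(k)}$. Thus $\tilde B(t/(1+\delta))\ge t^{-k}e^{-\delta k+o(k)}\to\infty$. Since $t/(1+\delta)$ can be arbitrarily close to $1$, we conclude that $M/b\to1$. ∎

### 4.2 Proof body of Proposition 9

We use that $\rho(x,\sigma)\ge\max(x,\sigma)$ and that $\rho$ is $2$-Lipschitz in each variable. When $k_0<\infty$, Lemmas 11(b) and 12 give
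$$m\,\mathbb P(\operatorname{tr}W>t)\le C(t/x_0)^{-k}\qquad(t>0).\tag{11}$$

**Case $k_0=\infty$.** Here $\gamma=o(L)$, so $\kappa\to1$ in probability by Lemma 11(a). Also $\gamma=o(u)$, so (8) gives $x_0/\gamma\sim ey/(2u)=e^{(2+o(1))u}$. Therefore
$$\mathbb E\alpha_2/b^2\le\gamma e^{2\gamma}/x_0\to0.$$
Lemmas 6 and 14 now give (i).

**Case $1\le k_0<\infty$.** By Lemma 14, both $M/b$ and $b/M$ are tight. Fix $\epsilon>0$. The indices with $\operatorname{tr}W_i\le\epsilon x_0$ contribute at most $\epsilon b^2\kappa^2$ to $\alpha_2$. By (11), there are $O_{\mathbb P}(1)$ other indices and $\max_i\operatorname{tr}W_i=O_{\mathbb P}(x_0)$, so they contribute $O_{\mathbb P}(b^4/n)$. Since $\epsilon$ is arbitrary, $\alpha_2=o_{\mathbb P}(\max(M,\kappa)^4)$. Lemma 6 gives
$$F=(1+o_{\mathbb P}(1))\,\rho(M,\kappa).\tag{12}$$

Let $\sigma_*^2:=\mathbb E[V\mathbf 1\{V\le y\}]$. By Lemma 12, for each fixed integer $j\ge1$,
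$$e^{-j}\,m\,\mathbb P(ye^{-j}<V\le ye^{1-j})\to e^{(k_0-1)j}(1-e^{-k_0})\ge1-e^{-1}.$$
Summing over $j$ shows that $y/m=o(\sigma_*^2)$. The part of $\bar V$ coming from the terms $V_i\le y$ has mean $\sigma_*^2$ and variance at most $\sigma_*^2y/m$. The remaining part is $O_{\mathbb P}(y/m)$ by Lemma 12. Hence $\bar V=(1+o_{\mathbb P}(1))\sigma_*^2$.

Conditionally on the $W_i$, the variable $\bar V$ has mean $\kappa^2$ and variance $2\alpha_2/n\le2M^2\kappa^2/n$. Thus
$$|\kappa-\sigma_*|^2\le|\kappa^2-\sigma_*^2|=o_{\mathbb P}(M^2+\kappa^2+\sigma_*^2).$$
So $\kappa-\sigma_*=o_{\mathbb P}(M+\sigma_*)$, and we may replace $\kappa$ by $\sigma_*$ in (12).

If $k_0=1$, then $\sigma_*=\sigma$ by definition. If $k_0>1$, then $\log y-\Psi'(1)\sim2(k_0-1)\gamma$ and $\gamma\to\infty$. Chebyshev's inequality gives $1-\sigma_*^2=\mathbb Q_1(S>\log y)=O(1/\gamma)$, so $\sigma_*\to1$. This proves (ii) and (iii) for $0<\beta_0\le\sqrt2$.

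**Case $k_0<1$.** Fix $r>0$ and put $x=x_0e^{-r/k}$. By (8), eventually $ye^{-u}\le x$. Integrating (11) gives
$$\mathbb E\sum_i\min(\operatorname{tr}W_i,x)\le C'e^rx.$$
The expected number of indices with $\operatorname{tr}W_i>x$ is at most $Ce^r$. By Lemmas 11(b), 12 and 13, $m\,\mathbb P(\operatorname{tr}W>x,A^c)\to0$. So, with probability tending to one, every such index satisfies $\operatorname{tr}W_i\le\|W_i\|+x$. It follows that
$$\sum_i\operatorname{tr}W_i=O_{\mathbb P}\big(x+\max_i\|W_i\|\big).$$
By Lemma 14, $\mathbb P(\max_i\|W_i\|<x)\to\exp(-e^r)$. Since $r$ is arbitrary, $\kappa^2=O_{\mathbb P}(M^2/n)$. Lemma 6 and $\alpha_2\le M^2\kappa^2$ then give $F=(1+o_{\mathbb P}(1))M$. This proves (ii) and (iii) for $\beta_0>\sqrt2$. ∎

## 5 Proof of Proposition 10: Shallow products

In this section $\gamma\to0$, and $1/\gamma=o(n)$ because $N\to\infty$. Write
$$\lambda_j:=w_j/\gamma,\qquad\mathcal L_W(z):=\gamma\sum_j\log(1+z\lambda_j).$$
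Let $\omega(z)$ be the principal solution of $\omega e^\omega=z$, and put $\mathcal L(z):=\omega(z)+\omega(z)^2/2$. Then $z\mathcal L'(z)=\omega(z)$. The tree function
$$T(z):=-\omega(-z)=\sum_{j\ge1}\frac{j^{j-1}}{j!}z^j$$
has radius of convergence $1/e$ and is the inverse of $t\mapsto te^{-t}$ on $[0,1]$.

### 5.1 The spectrum of one product

**Lemma 15.** *For fixed $z,\epsilon>0$, we have $\gamma\log\mathbb P(|\mathcal L_W(z)-\mathcal L(z)|>\epsilon)\to-\infty$.*

*Proof.* Write $\omega=\omega(z)$, $\gamma'=(N-2)/n\sim\gamma$, and
$$P:=e^{\mathcal L_W(z)/\gamma}=\sum_{J\subset\{1,\dots,n\}}(z/\gamma)^{|J|}\det W_{JJ}.$$
By Markov's inequality, it suffices to show that $\mathbb EP^{\pm r}\le\exp((\pm r\mathcal L(z)+o(1))/\gamma)$ for every fixed integer $r\ge1$.

Since $\mathbb E(\chi_p^2)^r\le(p+r)^r$, (6) gives, for $|J|=j$,
$$\|\det W_{JJ}\|_{L^r}\le n^{-j}\exp\big(\gamma'(r+1)j-\gamma'j^2/2\big).$$
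Now use Minkowski's inequality, $\binom nj\le n^j/j!$, and $-\gamma'j^2/2\le-\omega j+\omega^2/(2\gamma')$. We obtain
$$\|P\|_{L^r}\le\exp\Big(\frac{\omega^2}{2\gamma'}+\frac z\gamma e^{\gamma'(r+1)-\omega}\Big)=e^{(\mathcal L(z)+o(1))/\gamma}.$$

For negative moments, keep only the sets of size $j=\lfloor\omega/\gamma\rfloor=o(n)$, and apply Jensen's inequality to the average over these sets. Since $\mathbb E(\chi_p^2)^{-r}\le(p-2r)^{-r}$ for $p>2r$,
$$(\mathbb EP^{-r})^{-1/r}\ge\binom nj\Big(\frac z{n\gamma}\Big)^j\prod_{i<j}\Big(1-\frac{i+2r}n\Big)^{N-2}.$$
The first two factors together equal $e^{(\omega+\omega^2+o(1))/\gamma}$, and the product equals $e^{-(\omega^2/2+o(1))/\gamma}$. ∎

By a diagonal argument, there are deterministic sets $\mathcal T$ of positive semidefinite matrices such that
$$\gamma\log\mathbb P(W\notin\mathcal T)\to-\infty,\qquad\sup_{W\in\mathcal T}|\mathcal L_W(z)-\mathcal L(z)|\to0\ \text{ for each rational }z>0.$$
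For fixed $v>1$, let $q:=\lfloor v/(2\gamma)\rfloor$ and
$$h_q(W):=[z^q]\prod_j(1-z\lambda_j)^{-1/2}=\frac{\mathbb E[V^q\mid W]}{(2\gamma)^q\,q!}.$$
By (7), Stirling's formula and Jensen's inequality,
$$2\gamma\log\mathbb Eh_q\to\Lambda(v):=v-v\log v+\frac{v^2}2,\qquad\mathbb Eh_q^2\le e^{O(1/\gamma)}.\tag{13}$$

**Lemma 16.** *Consider deterministic matrices $W\in\mathcal T$ with $\lambda_1\to x<\infty$, possibly along a subsequence. Then $x\ge e$, and $\mathcal L_W\to\mathcal L$ locally uniformly on $\{|z|<1/x\}$. Moreover,*
$$2\gamma\log h_q(W)\to\mathcal J(v,x):=v\log x+T(1/x)-\tfrac12T(1/x)^2.$$

*Proof.* The quantity $\gamma\sum_j\lambda_j\le(1+\lambda_1)\mathcal L_W(1)$ is bounded. So the holomorphic functions $\mathcal L_W$ are locally bounded on the disc. By Vitali's theorem they converge there to an analytic extension of $\mathcal L$. The Taylor series of $\mathcal L$ has radius $1/e$, so $x\ge e$.

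Fix $0<z<1/x$. We have
$$h_q\le z^{-q}e^{-\mathcal L_W(-z)/(2\gamma)},\qquad-\mathcal L(-z)=T(z)-T(z)^2/2.$$
For a lower bound, let $\tilde h_l$ be the coefficients of $\prod_{j\ge2}(1-z\lambda_j)^{-1/2}$. The coefficients of $(1-z)^{-1/2}$ up to order $q$ are at least $1/(2q+1)$. Hence, eventually,
$$h_q\ge\frac{\lambda_1^q}{2q+1}\sum_{l\le q}\tilde h_lz^l.$$
The probability distribution proportional to $\tilde h_lz^l$ has mean
$$\frac12\sum_{j\ge2}\frac{z\lambda_j}{1-z\lambda_j}=\frac{T(z)+o(1)}{2\gamma}\le(1+o(1))\frac qv.$$
By Markov's inequality it gives mass at least $1-1/v-o(1)$ to $\{l\le q\}$. Thus
$$h_q\ge c_{v,z}\,q^{-1}\lambda_1^q\,e^{-\mathcal L_W(-z)/(2\gamma)}.$$
Take logarithms in the two bounds, pass to the limit, and let $z\uparrow1/x$. ∎

For $x\ge e$, let $t(x)=T(1/x)\le1\le v(x)$ be the roots of $s-\log s=\log x$. Define
$$I(x):=\tfrac12\big[\mathcal J(v(x),x)-\Lambda(v(x))\big]=\tfrac14\big(v(x)-t(x)\big)\big(v(x)+t(x)-2\big).$$
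Setting $2w=v(x)-t(x)$, we have $v(x)=t(x)e^{2w}$, and so
$$t(x)=\frac{2w}{e^{2w}-1},\qquad I(x)=w(w\coth w-1).\tag{14}$$
In particular, $I$ is an increasing homeomorphism from $[e,\infty)$ onto $[0,\infty)$.

**Lemma 17.** *For $x>e$, we have $\gamma\log\mathbb P(\lambda_1>x)\to-I(x)$.*

*Proof.* By Lemma 16 and compactness, $\liminf\inf_{\mathcal T}\lambda_1\ge e$. For the same reason, for each $x\ge e$,
$$\lim_{\delta\downarrow0}\ \limsup\ \sup\big\{|2\gamma\log h_q(W)-\mathcal J(v,x)|:\ W\in\mathcal T,\ |\lambda_1-x|\le\delta\big\}=0.\tag{15}$$
Markov's inequality for $h_q$, with $v=v(x)$, gives
$$\lim_{\delta\downarrow0}\ \limsup\ \gamma\log\mathbb P(|\lambda_1-x|\le\delta)\le-I(x)\tag{16}$$
for $x>e$. This also holds trivially at $x=e$. A finite covering, together with Lemma 11(c) for large values of $\lambda_1$, proves the upper bound.

For the lower bound, fix $x>e$, $v=v(x)$ and a small $\delta>0$. We show that almost all of $\mathbb Eh_q$ comes from the event $E:=\{W\in\mathcal T,\ |\lambda_1-x|<\delta\}$. By Cauchy–Schwarz, (13) and Lemma 11(c), the events $\{W\notin\mathcal T\}$ and $\{\lambda_1>x''\}$ contribute $o(\mathbb Eh_q)$ when $x''$ is a large constant.

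Now take $x'\in[e,x'']$ with $x'\ne x$, and put $v'=v(x')$. We have $\Lambda'(v')=\log x'$, and $\Lambda$ is strictly convex on $[1,\infty)$. Therefore
$$\mathcal J(v,x')-2I(x')=\Lambda(v')+(v-v')\Lambda'(v')<\Lambda(v).$$
By (15) and (16), matrices in $\mathcal T$ with $\lambda_1$ in a small neighborhood of $x'$ contribute $o(\mathbb Eh_q)$. Finitely many such neighborhoods cover $[e,x'']\setminus(x-\delta,x+\delta)$.

Hence $\mathbb E[h_q;E]\sim\mathbb Eh_q$, and so $\mathbb P(E)\ge(1-o(1))\mathbb Eh_q/\sup_Eh_q$. By (13) and (15), $\liminf\gamma\log\mathbb P(E)\ge-I(x)-o_\delta(1)$. Apply this at points decreasing to the given threshold and use the continuity of $I$. ∎

### 5.2 Proof body of Proposition 10

Let $\lambda_{ij}$ be the eigenvalues of $W_i/\gamma$, and let $\lambda_*$ be the largest of them all. Since $m=e^{(a+o(1))/\gamma}$, all the $W_i$ lie in $\mathcal T$ with probability tending to one. In particular $\lambda_*\ge e-o_{\mathbb P}(1)$. Together with Lemma 17 and independence, this gives
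$$\lambda_*\to x_a:=I^{-1}(a)\quad\text{in probability}.$$
By (14), $T(1/x_a)=t_a$.

The numbers $d_\ell^2$ are the numbers $\tau\lambda_{ij}$. Substituting $x=\sqrt{\tau/z}$ in the definition of $F$ gives $F=\min_{0<z<1/\lambda_*}\Phi_m(z)$, where
$$\Phi_m(z):=\sqrt{\frac\tau z}\Big(1+\frac{T_m(z)}\tau\Big),\qquad T_m(z):=\frac\gamma m\sum_{i,j}\frac{z\lambda_{ij}}{1-z\lambda_{ij}}=\frac zm\sum_i\mathcal L_{W_i}'(-z).$$
Let $\Phi$ be the same expression with $T$ in place of $T_m$.

Fix $0<z_1<1/x_a$. By Lemma 16 and compactness, $T_m(z)/z\to T(z)/z$ uniformly on $(0,z_1]$, in probability. Since $T(z)/z\ge1$, it follows that $\Phi_m/\Phi\to1$ uniformly on this interval, however $\tau$ behaves.

Both $\sqrt z\,\Phi_m(z)$ and $\sqrt z\,\Phi(z)$ are nondecreasing. So extending the range of minimization from $(0,z_1]$ to $(0,1/\lambda_*)$ multiplies the minimum of $\Phi_m$ by a factor in $[\sqrt{z_1\lambda_*},1]$. The same holds for $\Phi$, with $x_a$ in place of $\lambda_*$. Letting $z_1\uparrow1/x_a$ gives
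$$F=(1+o_{\mathbb P}(1))\min_{0<z\le1/x_a}\Phi(z).$$
The substitution $z=te^{-t}$ turns this into (2). ∎

## 6 Proofs for the main results

### 6.1 Proof of Theorems 1 and 2

Theorem 5 gives $s_1(X)=(1+o_{\mathbb P}(1))F$ whenever $n\to\infty$. Theorem 1 then follows from Proposition 9, with $\mathcal G=2k\log(M/b)$. Theorem 2 follows from Proposition 10. ∎

### 6.2 Proof of Corollary 3

Since $\beta_0>0$, we have $\gamma\to\infty$, and $k$ is bounded. By (7),
$$k=\frac{\sqrt2}\beta\big(1+O(1/n)\big),\qquad\Psi'(k)=2\sqrt{\gamma L}-\gamma+O(\gamma/n).$$
Therefore
$$\log b=-\frac{(\beta-\sqrt2)^2}4L+\frac12\log\frac n2-\frac1{2k}\log\Big(2\sqrt L\,\Gamma\big(k+\tfrac12\big)\Big)+O(\gamma/n).\tag{17}$$

Suppose first that $\beta_0\le\sqrt2$. Then $\log(M/b)$ is tight, and (17) gives $L^{-1}\log b^2\to r_0-(1-\beta_0/\sqrt2)^2$. If $\beta_0<\beta_c$, then $M\to0$ in probability and $\sigma=1$, so Theorem 1 gives (i). If $\beta_0>\beta_c$, then $M\to\infty$ in probability and $\sigma\le1$, so $s_1(X)=(1+o_{\mathbb P}(1))M$.

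The last relation also holds when $\beta_0>\sqrt2$, because then $\sigma=0$. Since $k$ is bounded, the Gumbel limit in (ii) follows.

Finally, assume $NL=o(n^3)$. Then $k\gamma/n=O(\sqrt{NL/n^3})\to0$, so the error in (17) is $o(1/k)$. Also $L=O(\sqrt{\gamma L})=o(n)$, so replacing $k$ by $\sqrt2/\beta$ costs another $o_{\mathbb P}(1/k)$. Absorbing both errors into $\mathcal G$ gives (3). ∎

### 6.3 Proof of Corollary 4

As observed in [HH26], conditionally on all factors other than the $X_{iN}$, the vector $X\theta$ has law $\mathcal N(0,\bar VI/n)$. Thus $\|X\theta\|^2=(1+o_{\mathbb P}(1))\bar V$.

If $\beta_0=0$, then $\mathbb E\bar V=1$ and $\operatorname{Var}\bar V\le e^{2\gamma}/m\to0$. If $0<\beta_0\le\sqrt2$, the claim follows from Proposition 9(iii).

Let $\beta_0>\sqrt2$. Given the $W_i$, the mean of $\bar V$ is $\kappa^2=O_{\mathbb P}(M^2/n)$. Keeping only the term of the largest eigenvalue gives $\bar V\ge\xi_*^2M^2/n$, where $\xi_*$ is a standard Gaussian. Hence $\log(n\bar V/M^2)$ is tight. Since $s_1(X)=(1+o_{\mathbb P}(1))M$, the claim follows. ∎
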